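# A Short Proof that Searching for Optimal Regularities Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eilat studies a decision maker who seeks an accurate linear regression subject to a bound on an additive cost of its coefficients. The cost of a coefficient is symmetric around 0 and non-decreasing in its absolute value. He shows that if this cost is concave but not linear on the positive half-line, or is discontinuous at 0, then deciding whether a given $R^2\in(0,1]$ is affordable is NP-Complete. We give a short proof of both results under the same conventions, namely exact real arithmetic and unit-time evaluation of the cost. The reduction uses an incidence matrix with no auxiliary variables, and its analysis consists of one inequality and a double count.

## 1. Introduction

Aragones, Gilboa, Postlewaite and Schmeidler (2005, hereafter *AGPS*) argue that people can learn without acquiring new facts, because good regularities in known facts are hard to find. They measure the complexity of a regression by its number of variables. Eilat (n.d.) replaces this count by a cost $\sum_j\varphi(b_j)$, where $\varphi$ is symmetric and non-decreasing on $[0,\infty)$. His main theorem says that the problem remains hard (I) if $\varphi$ is concave but not linear on $[0,\infty)$. A companion proposition says the same (II) if $\varphi$ is discontinuous at 0.

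Eilat's proof, which extends that of AGPS, encodes an exact cover problem. Each set receives two variables, together with an extra observation that forces their coefficients to sum to a constant. The cost bound then drives one coefficient of each pair to zero. The data are also mirrored, and a separate lemma relates the fit of two regressions.

We show that this machinery can be dropped. The equations saying that each element is covered already force certain coefficients to sum to a constant. If every set has three elements, adding up the costs of these equations counts every coefficient exactly three times. The cost bound then forces an exact cover directly. The required level of $R^2$ is handled by a one-line identity.

The ingredients have precedents. Natarajan (1995) used the incidence matrix of Exact Cover by 3-Sets for the cost that counts variables. The closest earlier reduction for other costs is that of Huo and Chen (2010), who used the same covering problem for a class of penalized regressions.[^1] Adjusting $R^2$ through observations on which all regressors vanish is taken from Eilat's adaptation of AGPS. What we offer is a shorter proof of a known theorem.

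Section 2 sets up the problems and reviews further related work. Section 3 states the results, and Section 4 discusses them. Appendix A contains the complete proof. Appendix B comments on the model of computation and is not needed for the proof.

[^1]: Our description of that paper rests on memory and on the account in Chen et al. (2017). It may also apportion the cost among the elements, and we claim no priority for that step.

## 2. Framework

The data are a matrix $\Pi\in\mathbb R^{n\times m}$ of explanatory variables and a non-constant vector $Y\in\mathbb R^n$ with mean $\bar y$. The accuracy and the cost of a coefficient vector $b\in\mathbb R^m$ are

$$R^2(b)=1-\frac{\|Y-\Pi b\|^2}{TSS},\qquad \Theta(b)=\sum_{j=1}^m\varphi(b_j),$$

where $TSS=\sum_i(y_i-\bar y)^2$. Throughout, $\varphi:\mathbb R\to\mathbb R_+$ is a fixed function that is symmetric around 0 and non-decreasing on $[0,\infty)$. These are Eilat's standing assumptions.

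**Problem 1 (Const-Opt):** *Given $Y$, $\Pi$ and $c\ge0$, find a vector $b$ that maximizes $R^2(b)$ subject to $\Theta(b)\le c$.*

**Problem 2 (Feasibility at level $r$):** *Given $Y$, $\Pi$ and $c\ge 0$, determine whether some $b$ satisfies $R^2(b)\ge r$ and $\Theta(b)\le c$.*

We keep the computational conventions of Eilat's proof. Data and certificates are real vectors, and an arithmetic operation, a comparison or an evaluation of the cost takes one step. A problem is in *NP* if its positive instances have certificates that can be checked in polynomial time. It is *NP-Hard* if a classical NP-Complete problem reduces to it in polynomial time, and *NP-Complete* if both conditions hold.

Related problems have been studied in optimization. Ge, Jiang and Ye (2011) prove that minimizing $\sum_j|b_j|^\gamma$ subject to linear equations is hard for $0<\gamma<1$. Chen et al. (2014) treat the penalized version. These reductions start from Partition or 3-Partition and, like Eilat's, give each item several variables tied together by an extra equation.

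Chen et al. (2017) treat penalized problems with general concave, non-linear costs, again starting from 3-Partition. Their Lemmas 3 and 4 are close relatives of our Proposition A.1. Chen, Ye and Wang (2019) also consider constrained versions. These last two papers prove hardness of approximation, which requires quantitative estimates and which we do not address.

## 3. Computational Complexity Results

Consider first the following property, in which "linear" allows a constant term.

**P.** For some $a>0$, the function $\varphi$ is weakly concave, but not linear, on $[0,a]$.

A function that is linear on every interval $[0,a]$ is linear on $[0,\infty)$. Hence every $\varphi$ that is concave but not linear on $[0,\infty)$ satisfies P. The next statement therefore contains Eilat's Theorem 1, together with the local version mentioned in his footnote 7.

**Theorem 1:** *For every $r\in(0,1]$ and every symmetric $\varphi$ that is non-decreasing on $[0,\infty)$ and satisfies P, Feasibility at level $r$ is NP-Complete in the sense of Section 2.*

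Concavity may be replaced by a fixed charge for using a variable.

**Q.** $\lim_{t\to0^+}\varphi(t)>\varphi(0)$.

**Proposition 2:** *The conclusion of Theorem 1 also holds with Q in place of P.*

The same reduction applies to the optimization problem.

**Corollary 3:** *Under the assumptions of Theorem 1 or of Proposition 2, Const-Opt is NP-Hard.*

## 4. Discussion

Properties P and Q enter the proof in one place only. Each provides an amount $a$ that is strictly cheaper to carry on one coefficient than to split among several. Our reduction asks the decision maker to supply this amount to every element of a set. His budget suffices only if he never splits, and a solution that never splits is an exact cover.

This also shows why the reduction fails for the Lasso cost $\varphi(t)=|t|$. Splitting an amount into positive parts is then free, so a fractional cover costs no more than an exact one.

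## Appendix A – Proofs

### Proof of Theorem 1 and Proposition 2

Feasibility is in NP, since $b$ is a certificate: $R^2(b)$ and $\Theta(b)$ can be computed in $O(nm)$ steps. For hardness we reduce from the following NP-Complete problem (Garey and Johnson 1979, problem SP2). This is the only external result we use.

**Problem Exact Cover by 3-Sets:**

*Input:* Three-element subsets $S_1,\dots,S_m$ of $S=\{1,\dots,s\}$.

*Output:* Is there a set $J\subseteq\{1,\dots,m\}$ such that every $i\in S$ lies in $S_j$ for exactly one $j\in J$?

Write $\psi=\varphi-\varphi(0)$, so that $\psi\ge0$ and $\psi(0)=0$.

**Proposition A.1:** *Under P or Q there is an $a>0$ such that, whenever $k\ge2$ non-zero real numbers $t_1,\dots,t_k$ sum to $a$,*

$$\psi(t_1)+\dots+\psi(t_k)>\psi(a).$$

The proof is given after the reduction.

#### Part I: Construction

Take $a$ from Proposition A.1. By the intermediate value theorem, there is an $M\in[0,a)$ with $2M^2=(1-r)(a-M)^2$. Both constants depend only on $\varphi$ and $r$.

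Let $A$ be the $s\times m$ incidence matrix, with $A_{ij}=1$ if $i\in S_j$ and $A_{ij}=0$ otherwise. Let $\mathbf 1$ be the vector of $s$ ones. Define an instance with $2s$ observations by

$$\Pi=\begin{pmatrix}A\\0\end{pmatrix},\qquad Y=\begin{pmatrix}a\mathbf 1\\M\mathbf 1\end{pmatrix},\qquad c=m\varphi(0)+\frac s3\,\psi(a).$$

This takes $O(sm)$ steps. Every entry of $Y$ is at distance $(a-M)/2$ from the mean, so $TSS=s(a-M)^2/2$. By the choice of $M$ we have $sM^2=(1-r)\,TSS$, and therefore

$$R^2(b)=1-\frac{\|a\mathbf 1-Ab\|^2+sM^2}{TSS}=r-\frac{\|a\mathbf 1-Ab\|^2}{TSS}.\tag{1}$$

Thus $b$ satisfies $R^2(b)\ge r$ and $\Theta(b)\le c$ if and only if

$$Ab=a\mathbf 1\qquad\text{and}\qquad 3\sum_{j=1}^m\psi(b_j)\le s\,\psi(a).\tag{2}$$

#### Part II-a: An exact cover gives a solution of (2)

Let $J$ be an exact cover, so that $|J|=s/3$. Set $b_j=a$ for $j\in J$ and $b_j=0$ otherwise. Then both conditions in (2) hold with equality.

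#### Part II-b: A solution of (2) gives an exact cover

Let $b$ satisfy (2), and let $J=\{j: b_j\neq0\}$. For each $i\in S$, row $i$ of $Ab=a\mathbf 1$ says that the non-zero numbers $b_j$ with $i\in S_j$ sum to $a$. Their total $\psi$-cost is $\psi(a)$ if there is just one of them. Otherwise it is strictly larger, by Proposition A.1. Since every set has three elements,

$$3\sum_{j=1}^m\psi(b_j)=\sum_{i=1}^s\ \sum_{j\in J:\ i\in S_j}\psi(b_j)\ \ge\ s\,\psi(a),$$

with equality only if every $i$ lies in $S_j$ for exactly one $j\in J$. By (2), equality holds. So $J$ is an exact cover. QED.

### Proof of Proposition A.1

*Under P.* Take $a$ as in P. The function $\psi(t)-t\psi(a)/a$ is concave on $[0,a]$, vanishes at both ends, and is not identically zero. It is therefore positive on $(0,a)$. By symmetry,

$$\psi(t)>\frac{|t|}{a}\,\psi(a)\qquad\text{for }0<|t|<a.\tag{3}$$

If all $|t_j|<a$, add up (3) and use $\sum_j|t_j|\ge a$. If some $|t_j|\ge a$, that term alone is at least $\psi(a)$, and the other terms are positive by (3) and monotonicity.

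*Under Q.* Let $\delta=\lim_{t\to0^+}\psi(t)>0$, and choose $a>0$ with $\psi(a)<2\delta$. Every non-zero $t$ has $\psi(t)\ge\delta$, so the sum is at least $2\delta>\psi(a)$. QED.

### Proof of Corollary 3

Consider Const-Opt on the instance of Part I. If an exact cover exists, then by (1) and Part II-a the maximum is attained and equals $r$. Every maximizer then satisfies (2), so its support is an exact cover by Part II-b. Hence an exact cover exists if and only if the solver returns a vector whose support is one, and this can be checked in polynomial time. QED.

## Appendix B – Remarks on the Model of Computation

**Intercepts.** The definition of $R^2$ has no intercept, but allowing a free one does not affect the results. As Eilat does, append the negatives of all rows of $\Pi$ and $Y$, and now take $M=a\sqrt{(1-r)/r}$. Then $TSS=2sa^2/r$ and

$$R^2(b)=r-\frac{2\,\|a\mathbf 1-Ab\|^2}{TSS}.$$

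All variables have mean zero, so a non-zero intercept only increases the residual sum of squares. Feasibility is again equivalent to (2).

**Rational data.** If $r=p/q$ for positive integers $p\le q$, the constant $M$ can be avoided. Stack $p$ copies of $A$ on top of $(q-p)s$ zero rows, give every row the response $a$, and append the negatives of all rows. Then $TSS=2qsa^2$ and

$$R^2(b)=r-\frac{2p\,\|a\mathbf 1-Ab\|^2}{TSS},$$

which again leads to (2). If $a$, $\varphi(0)$ and $\varphi(a)$ are also rational, this proves strong NP-Hardness on an ordinary Turing machine. For example, $a=1$ works for $\varphi(t)=|t|^\gamma$ with $0<\gamma<1$, and for the cost of AGPS.

**Membership in NP.** For arbitrary $\varphi$, some convention on evaluating the cost is unavoidable. Let $\varphi(0)=0$ and $\varphi(t)=\theta$ for $t\ne0$, where $\theta>0$ is not computable. This function satisfies both P and Q. For $\Pi=Y=(1,0)^T$ and any $r\in(0,1]$, the instance is feasible exactly when $\theta\le c$. No Turing machine decides this for all rational $c$. The membership claim, here as in Eilat's paper, must therefore be read under conventions such as those of Section 2.
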